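# OPTIMAL VECTOR-VALUED ROBUST COUNTERPARTS FOR PROBLEMS WITH CONVEX OUTCOME SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a vector optimization problem can replace the set-valued robust counterpart of a problem with $n\ge 2$ nonnegative objectives and compact convex outcome sets. We allow every order preserving map from such sets to $\mathbb{R}^k$ with the componentwise order, and measure its loss by a multiplicative factor. The best factor is exactly $n$ for $k=n$. It is $(1+o(1))\,n/(e\ln(k/n))$ if $k/n\to\infty$ and $(\ln k)/n\to 0$, and we find its order for every $k\ge n$. No finite number of quasiconvex criteria gives a factor below $n$. In contrast, a convex scalarization with $2n$ parameters gives $\sqrt n$, which is the best order for parameters of polynomial bit length. For positive convex-concave objectives, this scalarization has surrogate duality under the closed convex cone condition.

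2020 *Mathematics Subject Classification.* 90C29, 90C17, 90C46, 06A07.

*Key words and phrases.* Robust vector optimization, set optimization, vectorization, surrogate duality, order dimension.

## 1. Introduction

When a vector-valued objective depends on uncertain data, each decision has a set of possible outcomes. There are two main ways to compare decisions robustly. The first compares the outcome sets themselves by the u-type relation of set optimization, see [3, 7, 17]. The second, due to Kuroiwa and Lee [18], replaces each set by the vector of worst values of the $n$ objectives. The second way loses information, but it produces an ordinary vector optimization problem.

Suzuki and Kuroiwa [21] prove surrogate duality for the second model. They also show by an example that their scalarization misses some u-type weak minimal solutions, and they raise the question of which robust counterpart is suitable for a vector-valued objective. Richer models are known. Jahn [14] describes relations between convex sets by infinitely many linear scalarizations, and Eichfelder and Rocktäschel [10] use finitely many of them as an approximation. The schemes in [8, 9] use auxiliary variables. Bokrantz and Fredriksson [3] reach all robust efficient solutions by an infinite-dimensional family of scalarizing functions. These works analyze particular constructions. To our knowledge, the least possible loss of a counterpart with $k$ objectives has not been determined. In particular, it has not been known whether some other choice of $n$ objectives is better than the one in [18, 21].

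In this paper, we answer these questions for compact convex outcome sets in $\mathbb{R}^n_+$, $n\ge2$. A counterpart may be given by any order preserving map into $\mathbb{R}^k$ with the componentwise order. We assume neither continuity nor computability. The distortion of the map is the largest factor by which a comparison made in $\mathbb{R}^k$ can be wrong for the sets. We show that the least distortion is infinite for $k<n$, is exactly $n$ for $k=n$, and equals
$$(1+o(1))\,\frac{n}{e\ln (k/n)}$$
when $k/n\to\infty$ and $(\ln k)/n\to0$. Thus the model in [18, 21] is optimal for its size, and improving it by a large factor $t$ takes $ne^{\Omega(t)}$ objectives. Worst-case weighted geometric means attain the asymptotic bound. If the new objectives must be quasiconvex, then no finite $k$ gives any improvement. On the other hand, a convex scalarization whose parameters depend on the target solution has factor $\sqrt n$. For positive convex-concave objectives, it has surrogate duality under the constraint qualification in [21].

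Our problem is an approximate form of the dimension problem for ordered sets [6]. The lower bounds use two tools from that theory, alternating cycles and the product Ramsey theorem, see [11, 22]. Worst-case geometric means are, up to a logarithm and a sign, the entropies of convex corners studied in [4]. Earlier results related to the factor $\sqrt n$ are described in Section 4.

Section 2 contains notation and the known theorems that we use. In Section 3, we determine the least distortion. In Section 4, we treat quasiconvex counterparts, scalarization and surrogate duality. In Section 5, we examine the assumptions and compare our results with [21].

## 2. Preliminaries

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for their sum. Inequalities between vectors are componentwise. For $y\in\mathbb{R}^n$ and $S\subset[n]$, the vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere. We use the convention $0^0=1$.

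For $A,B\subset\mathbb{R}^n$, we write $A\le^uB$ if $A\subset B-\mathbb{R}^n_+$, and $A<^uB$ if $A\subset B-\mathbb{R}^n_{++}$. Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb{R}^n_+$. For $A\in\mathcal K$, put
$$\sigma_A(w)=\max_{z\in A}\langle w,z\rangle,\qquad \hat A=(\sigma_A(\mathbf e_1),\dots,\sigma_A(\mathbf e_n)).$$
By the separation theorem, for $A,B\in\mathcal K$,
$$A\le^uB\iff \sigma_A(w)\le\sigma_B(w)\ \text{ for all } w\in\mathbb{R}^n_+. \tag{2.1}$$

Let $X$ and $W$ be locally convex Hausdorff spaces, $X_0\subset X$ a closed convex set, and $K\subset W$ a solid pointed closed convex cone with positive polar $K^+$. Let $\mathcal V$ be a nonempty set, and let $g:X\times\mathcal V\to W$ be continuous and $K$-convex in its first variable. Assume that
$$F=\{x\in X_0\mid g(x,v)\in-K\ \text{ for all }v\in\mathcal V\}$$
is nonempty. Let $\mathcal U$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $f:X\times\mathcal U\to\mathbb{R}^n$ be continuous. The set-valued robust counterpart is
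$$\text{minimize } f(x,\mathcal U)\quad\text{subject to } x\in F.$$
A point $x_0\in F$ is a *u-type weak minimal solution* if no $x\in F$ satisfies $f(x,\mathcal U)<^uf(x_0,\mathcal U)$.

Suppose that each $f_i(x,\cdot)$ is nonnegative and concave. Then $f[x]:=\operatorname{conv}f(x,\mathcal U)$ belongs to $\mathcal K$, and $f[x]-\mathbb{R}^n_+=f(x,\mathcal U)-\mathbb{R}^n_+$. Hence we may use $f[x]$ as the outcome set. Conversely, any $A,B\in\mathcal K$ are outcome sets of one uncertain linear problem: take $F=[0,1]$, $\mathcal U=A\times B$ and $f(x,(a,b))=(1-x)a+xb$.

We use the following theorems. In the first one, $*$ denotes the Fenchel conjugate, $\delta_{X_0}$ is the indicator function, and the topology is the weak$^*$ topology.

**Theorem 2.1** ([21, Theorem 5.1]). *Assume that the cone*
$$\bigcup_{v\in\mathcal V,\ \lambda\in K^+}\operatorname{cl}\{\operatorname{cone}\operatorname{epi}(\lambda\circ g(\cdot,v))^*+\operatorname{epi}\delta^*_{X_0}\} \tag{2.2}$$
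*is closed and convex. Then every upper semicontinuous quasiconvex function $h$ on $X$ satisfies*
$$\inf_{x\in F}h(x)=\max_{v\in\mathcal V,\ \lambda\in K^+}\ \inf_{x\in X_0}\{h(x)\mid\lambda\circ g(x,v)\le0\}.$$

**Theorem 2.2** ([20]). *Let $D\subset X$ be nonempty and convex. If $h:D\times\mathcal U\to\mathbb{R}$ is continuous, quasiconvex in $x$ and quasiconcave in $u$, then $\inf_x\max_uh(x,u)=\max_u\inf_xh(x,u)$.*

**Theorem 2.3** (product Ramsey theorem, [13, Section 5.1]). *For positive integers $n$, $c$ and $t\le m$, there exists $N$ with the following property. Color with $c$ colors the products $E_1\times\dots\times E_n$ of $t$-element sets $E_i\subset[N]$. Then there exist $m$-element sets $Y_i\subset[N]$ such that all these products contained in $Y_1\times\dots\times Y_n$ have the same color.*

**Theorem 2.4** ([15]). *Let $1\le t\le s\le n$, and let $\mathcal A$ be a family of $s$-element subsets of $[n]$, any two of which have at least $t$ common elements. Then at least $|\mathcal A|$ sets of size $s-t$ are contained in members of $\mathcal A$. In particular, $|\mathcal A|\le\binom n{s-t}$.*

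## 3. Vector-valued robust counterparts

In this section, we study counterparts of the form
$$\text{minimize } \Phi(f[x])\quad\text{subject to } x\in F,$$
where $\Phi$ takes values in $\mathbb{R}^k$.

**Definition 3.1.** A map $\Phi:\mathcal K\to\mathbb{R}^k$ is a *vectorization* if $A\le^uB$ implies $\Phi(A)\le\Phi(B)$. A number $\alpha\ge1$ is *admissible* for $\Phi$ if, for all $A,B\in\mathcal K$,
$$\Phi(A)\le\Phi(B)\ \Longrightarrow\ A\le^u\alpha B.$$
The *distortion* of $\Phi$ is the infimum of its admissible numbers, with $\inf\emptyset=\infty$. We denote by $\alpha(n,k)$ the infimum of the distortions of all vectorizations into $\mathbb{R}^k$.

Suppose that $\alpha$ is admissible and the counterpart rates $x$ at least as good as $x_0$. Then every outcome of $x$ is at most $\alpha$ times some outcome of $x_0$, in all objectives at once.

The model in [18, 21] is $\Phi(A)=\hat A$, and $n$ is admissible for it. Indeed, choose for each $i$ a point of $B$ with the largest $i$-th coordinate. The average of these $n$ points belongs to $B$ and is at least $\hat B/n$.

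We begin with lower bounds, and write $\Phi(z)$ for $\Phi(\{z\})$. The next lemma extracts a combinatorial structure from an arbitrary vectorization.

**Lemma 3.2.** *Let $\alpha$ be admissible for a vectorization $\Phi:\mathcal K\to\mathbb{R}^k$. Let $s\in[n]$, $r\ge0$ and $m\ge1$ be integers, and let $\rho$ and $L>1$ satisfy $r+n/L\le\rho<s/\alpha$. Then there exist $N$, sets $Y_1,\dots,Y_n\subset\{L,L^2,\dots,L^N\}$ with at least $m$ elements each, and an index $j(S)\in[k]$ for each $s$-element set $S\subset[n]$, such that:*

(i) *if $y\in\prod_iY_i$, $z\in[0,L^N]^n$ and $\sum_{i\in S}z_i/y_i\le\rho$, then $\Phi_{j(S)}(z)<\Phi_{j(S)}(y_S)$,*

(ii) *for each index $j$ that occurs, $T_j=\bigcap\{S\mid j(S)=j\}$ has more than $r$ elements.*

*Proof.* We may assume that $m\ge2^n$. For $y\in\{L,\dots,L^N\}^n$ and $|S|=s$, put
$$B(y,S)=\Big\{z\in[0,L^N]^n\ \Big|\ \sum_{i\in S}z_i/y_i\le\rho\Big\}.$$
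Since $\alpha\rho<s$, the relation $\{y_S\}\le^u\alpha B(y,S)$ fails. Hence some index $j=j(y,S)$ satisfies $\Phi_j(B(y,S))<\Phi_j(y_S)$.

Color $y$ by the map $S\mapsto j(y,S)$. The number of colors does not depend on $N$. For large $N$, Theorem 2.3 with $t=1$ gives $m$-element sets $Y_i$ such that $j(y,S)=j(S)$ does not depend on $y\in\prod_iY_i$. Since $\Phi$ preserves order, (i) follows.

Let $S_1,\dots,S_d$ be the sets with index $j$, and read the subscripts modulo $d$. Note that $d\le m$. Assume that $|T_j|\le r$. We define $y^1,\dots,y^d\in\prod_iY_i$ as follows. For $i\in T_j$, let $y^l_i=\min Y_i$ for all $l$. For $i\notin T_j$, choose $l(i)$ with $i\notin S_{l(i)}$, and let
$$y_i^{l(i)+1}<y_i^{l(i)+2}<\dots<y_i^{l(i)+d}$$
be the first $d$ elements of $Y_i$.

If $i\in S_l\setminus T_j$, then $l\not\equiv l(i)$, and so $y^l_i/y^{l+1}_i\le1/L$. Therefore
$$\sum_{i\in S_l\cap S_{l+1}}y_i^l/y_i^{l+1}\le|T_j|+n/L\le\rho .$$
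By (i), $\Phi_j(y^l_{S_l})<\Phi_j(y^{l+1}_{S_{l+1}})$ for every $l$. These strict inequalities form a cycle, which is impossible. □

**Theorem 3.3.** *Let $\alpha$ be admissible for a vectorization $\Phi:\mathcal K\to\mathbb{R}^k$. Then:*

(i) *$k\ge n$,*

(ii) *if $k=n$, then $\alpha\ge n$,*

(iii) *$\displaystyle\alpha\ge\frac{(1-\eta)\,n}{e\,\lceil\ln(k/(\eta n))\rceil}$ for each $\eta\in(0,1)$,*

(iv) *$\alpha\ge1+\frac1{32}k^{-2/(n-1)}$.*

*Proof.* (i) Apply Lemma 3.2 with $s=1$, $r=0$, $\rho=1/(2\alpha)$ and $L\ge2\alpha n$. Different singletons are disjoint, so they have different indices.

(ii) Assume that $\alpha<n$. Choose $\beta>1$ with $\alpha\beta^2<n$, an integer $d$ with $\beta^d\ge2\alpha$, and $L\ge2\alpha n$ with $\beta+n\beta^d/L\le\beta^2$. Apply Lemma 3.2 as in (i), with $m$ large. After renumbering the components of $\Phi$, we have $j(\{i\})=i$. Thus
$$\Phi_i(z)<\Phi_i(t\mathbf e_i)\quad\text{if } t\in Y_i,\ z\in[0,L^N]^n,\ z_i\le\beta^{-d}t. \tag{3.1}$$

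Let $(t|z)_i$ be the vector obtained from $z$ by replacing its $i$-th coordinate by $t$. Let $a<b<c$ be points of $\prod_lY_l$, where the inequalities are strict in every coordinate. For $i\in[n]$ and $h\in[d]$, consider the statement
$$E(i,h):\qquad\Phi_i\big((\beta^{-h}b_i\,|\,c)_i\big)\le\Phi_i\big((\beta^{1-h}b_i\,|\,a)_i\big).$$
Color $(a,b,c)$ by the truth values of these $nd$ statements. By Theorem 2.3 for three-element sets, we can shrink each $Y_l$ to $2d+1$ elements $y^0_l<\dots<y_l^{2d}$ so that the truth values do not depend on $(a,b,c)$.

Fix $i$, put $t=y^1_i$, and suppose that $E(i,h)$ is false for every $h$. Use the triple whose $i$-th coordinates are $y_i^0,y_i^1,y_i^2$ and whose other coordinates are those of $y^{2h-2},y^{2h-1},y^{2h}$. We obtain
$$\Phi_i\big((\beta^{-h}t\,|\,y^{2h})_i\big)>\Phi_i\big((\beta^{1-h}t\,|\,y^{2h-2})_i\big),\qquad h\in[d].$$
Hence $\Phi_i((\beta^{-d}t|y^{2d})_i)>\Phi_i((t|y^0)_i)\ge\Phi_i(t\mathbf e_i)$, contrary to (3.1). So $E(i,h(i))$ is true for some $h(i)$.

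Now fix any triple $a<b<c$, and put
$$y_i=\beta^{-h(i)}b_i,\qquad B=\Big\{z\in\mathbb{R}^n_+\ \Big|\ \sum_lz_l/y_l\le\beta^2\Big\}.$$
Since $a_l/y_l\le\beta^d/L$, the point $(\beta y_i|a)_i$ belongs to $B$. Hence, for each $i$,
$$\Phi_i(y)\le\Phi_i((y_i|c)_i)\le\Phi_i((\beta y_i|a)_i)\le\Phi_i(B).$$
It follows that $\{y\}\le^u\alpha B$. This gives $n\le\alpha\beta^2$, a contradiction.

(iii) Put $r=\lceil\ln(k/(\eta n))\rceil\ge1$ and $s=\lceil(1-\eta)n/e\rceil$, and assume that $\alpha<s/r$. Apply Lemma 3.2 with $r<\rho<s/\alpha$ and large $L$. We get at most $k$ sets $T_j$, each of size at least $r+1$, such that every $s$-element subset of $[n]$ contains one of them.

Select each element of $[n]$ independently with probability $1/e$. Then delete one element from each $T_j$ that has been selected entirely. The remaining set contains no $T_j$, and its expected size is at least
$$n/e-ke^{-r-1}\ge(1-\eta)n/e.$$
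So some set of size at least $s$ contains no $T_j$, a contradiction.

(iv) Put $\theta=\frac14k^{-1/(n-1)}$. In $\{\xi\in\mathbb{R}^{n-1}_+\mid\|\xi\|\le1\}$, take a maximal set of points with mutual Euclidean distances at least $\theta$. By comparing volumes, it has at least $(2\theta)^{1-n}>k$ points. The map $\xi\mapsto(\xi,\sqrt{1-\|\xi\|^2})$ then gives unit vectors $z^1,\dots,z^{k+1}\in\mathbb{R}^n_+$ with $\langle z^i,z^l\rangle\le1-\theta^2/2$ for $i\ne l$.

For each $j\in[k]$, mark one of these vectors at which $\Phi_j$ is largest. Some $z^l$ is not marked. Put $B=\operatorname{conv}\{z^i\mid i\ne l\}$. Then $\Phi(z^l)\le\Phi(B)$, so $\{z^l\}\le^u\alpha B$. By (2.1) with $w=z^l$, we have $1\le\alpha(1-\theta^2/2)$. Hence $\alpha\ge1+\theta^2/2$. □

Next, we construct vectorizations which match these bounds. Let $\Delta_b$ be the set of probability vectors in $\mathbb{R}^b$. For $q\in\Delta_n$, define the worst-case geometric mean
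$$G_q(A)=\max_{z\in A}\prod_{i=1}^nz_i^{q_i}.$$
For $p,q\in\Delta_b$, let $\mathrm{KL}(q,p)=\sum_{q_i>0}q_i\ln(q_i/p_i)\in[0,\infty]$. We call $Q\subset\Delta_b$ an *$\alpha$-cover* if each $p\in\Delta_b$ has some $q\in Q$ with $\mathrm{KL}(q,p)\le\ln\alpha$. Let $\nu(b,\alpha)$ be the least size of an $\alpha$-cover.

It is known that the whole family $(G_q)_{q\in\Delta_n}$ determines the inclusion of convex corners [4]. We need the following finite version.

**Proposition 3.4.** *If $Q\subset\Delta_n$ is a finite $\alpha$-cover, then $(G_q)_{q\in Q}$ is a vectorization for which $\alpha$ is admissible.*

*Proof.* Each $G_q$ preserves order. Suppose that $A\le^u\alpha B$ fails. By (2.1), there exist $z\in A$ and $w\in\mathbb{R}^n_+$ with $\langle w,z\rangle=1>\alpha\sigma_B(w)$. Put $p_i=w_iz_i$, and choose $q\in Q$ with $\mathrm{KL}(q,p)\le\ln\alpha$.

If $q_i>0$, then $w_i>0$. So $\kappa=\prod_{q_i>0}(w_i/q_i)^{q_i}$ is positive. By the weighted arithmetic-geometric mean inequality,
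$$\kappa\,G_q(B)\le\sigma_B(w)<1/\alpha\le e^{-\mathrm{KL}(q,p)}=\kappa\prod_iz_i^{q_i}\le\kappa\,G_q(A).$$
Hence $G_q(A)>G_q(B)$. □

Write $p(T)=\sum_{i\in T}p_i$. If $q$ is supported in $T$ and $p(T)>0$, then
$$\mathrm{KL}(q,p)=\mathrm{KL}\big(q,\,p_T/p(T)\big)+\ln(1/p(T)). \tag{3.2}$$

**Lemma 3.5.** *There is an absolute constant $C_0$ such that:*

(i) *$\nu(n,\lceil n/b\rceil\alpha)\le n\,\nu(b,\alpha)$ for $1\le b\le n$ and $\alpha\ge1$,*

(ii) *$\nu(b,2)\le4^{b-1}$ for $b\ge1$,*

(iii) *$\nu(n,1+36\theta^2)\le(C_0/\theta)^{n-1}$ for $0<\theta\le1/4$.*

*Proof.* (i) Write $[n]$ as a union of $\lceil n/b\rceil$ sets of size $b$, and place an $\alpha$-cover on each. Given $p$, one of these sets has mass at least $1/\lceil n/b\rceil$. Apply (3.2).

(ii) For $p\in\Delta_b$, we have $\sum_i\lfloor2bp_i\rfloor\ge b$. Hence some $q\in\Delta_b$ with $bq\in\mathbb Z^b$ satisfies $q\le2p$, and then $\mathrm{KL}(q,p)\le\ln2$. The number of points of $\Delta_b$ with $bq\in\mathbb Z^b$ is $\binom{2b-1}b\le4^{b-1}$.

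(iii) Put $\delta=\theta/\sqrt n$. Given $p$, round each $\sqrt{p_i}$ down to a multiple $\xi_i$ of $\delta$, and put $q_i=\xi_i^2/\|\xi\|^2$. Then $1-\theta\le\|\xi\|\le1$. Hence $\sum_i(\sqrt{q_i}-\sqrt{p_i})^2\le4\theta^2$ and $\sqrt{q_i}\le2\sqrt{p_i}$. By Jensen's inequality,
$$e^{\mathrm{KL}(q,p)}\le\sum_{p_i>0}\frac{q_i^2}{p_i}=1+\sum_{p_i>0}\frac{(q_i-p_i)^2}{p_i}\le1+36\theta^2.$$

The cubes $\xi+[0,\delta)^n$ are disjoint and lie between the spheres of radii $1-\theta$ and $1+\theta$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. So the number of possible $\xi$ is at most
$$2n(5/4)^{n-1}(2\pi e)^{n/2}\,\theta^{1-n}.$$
Since $n\ge2$, this is at most $(C_0/\theta)^{n-1}$ for an absolute constant $C_0$. □

The following lemma gives the constant $1/e$ which appears in Theorem 3.3 (iii).

**Lemma 3.6.** *Let $M\ge200$ be an integer, $\alpha=M^3$ and $\gamma=1-3/M$. Then*
$$\limsup_{b\to\infty}\frac{\ln\nu(b,\alpha)}b\le\frac1{e\gamma\alpha}.$$

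*Proof.* For $p\in\Delta_b$, let $H=\{i\mid p_i>M/b\}$. We construct two families, according to the size of $p(H)$.

*Case 1: $p(H)\ge1/M$.* Put $t=\lceil2b/M^4\rceil$. Some $t$-element set $T$ has $p(T)\ge2/\alpha$: take $T\subset H$ if $|H|\ge t$, and $T\supset H$ otherwise. Place a $2$-cover on every $t$-element subset of $[b]$. By (3.2), each $p$ of this case has a vector $q$ in this family with $\mathrm{KL}(q,p)\le\ln\alpha$.

By Lemma 3.5 (ii), the family has at most $\binom bt4^t\le(2eM^4)^t$ members. Since $M\ge200$,
$$\lim_{b\to\infty}\frac{t\ln(2eM^4)}b=\frac{2\ln(2eM^4)}{M\alpha}<\frac1{e\alpha}.$$

*Case 2: $p(H)<1/M$.* Put $a_i=\lfloor Mbp_i\rfloor/(Mb)$ for $i\notin H$, and $a_i=0$ for $i\in H$. Then $a\le p$ and $\sum_ia_i\ge1-2/M$. Every nonzero $a_i$ lies in $[1/(Mb),M/b]$. At most $(M^2+1)^b$ vectors $a$ arise in this way.

Call a sequence $(i_1,\dots,i_t)$ of distinct indices, $t\ge1$, *good* for $a$ if
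$$a_{i_1}\cdots a_{i_t}\ge(\alpha t)^{-t}.$$
In this case the uniform distribution $q$ on its entries satisfies $\mathrm{KL}(q,p)\le\ln\alpha$. Put $t_0=\lceil Mb/\alpha\rceil$. Any $t_0$ distinct indices in the support of $a$ form a good sequence.

Draw indices one at a time without replacement, with probabilities proportional to $a_i$. Stop as soon as the sequence is good. Fewer than $t_0$ indices have total mass less than $M^2/\alpha=1/M$. Hence the remaining mass before each draw is at least $\gamma$, and the process stops by time $t_0$.

Choose $t\le t_0$ such that the process stops at time $t$ with probability at least $1/t_0$. If it stops at $(i_1,\dots,i_t)$ with $t\ge2$, then $(i_1,\dots,i_{t-1})$ is not good. So, for every $t\ge1$, the probability of such a sequence is at most
$$\gamma^{-t}\,\frac Mb\,(\alpha(t-1))^{-(t-1)}\le b^{-t}\,\frac M\gamma\,\exp\Big(\frac b{e\gamma\alpha}\Big).$$
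Here we used $x^ss^{-s}\le e^{x/e}$ with $x=b/(\gamma\alpha)$ and $s=t-1$. Thus the proportion of good sequences in $[b]^t$ is at least
$$\delta=\frac\gamma{Mt_0}\exp\Big(-\frac b{e\gamma\alpha}\Big).$$

For each $t\le t_0$, choose $R=\lceil b\ln(M^2+1)/\delta\rceil+1$ independent uniform sequences in $[b]^t$. For a fixed $a$, the probability that none is good is at most $e^{-\delta R}<(M^2+1)^{-b}$. Hence some choice contains a good sequence for every $a$. This gives a family with at most
$$t_0R=\exp\Big(\frac b{e\gamma\alpha}+O(\ln b)\Big)$$
members, for fixed $M$. The union of the two families is an $\alpha$-cover. □

We now obtain the main theorem.

**Theorem 3.7.** *Let $n\ge2$. There is an absolute constant $C$ such that:*

(i) *$\alpha(n,k)=\infty$ for $k<n$, and $\alpha(n,n)=n$,*

(ii) *for $n\le k\le2^n$,*
$$\frac n{11\ln(2k/n)}\le\alpha(n,k)\le\frac{9n}{\ln(2k/n)},$$

(iii) *for $k\ge2^n$,*
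$$\tfrac1{32}\,k^{-2/(n-1)}\le\alpha(n,k)-1\le C\,k^{-2/(n-1)},$$

(iv) *if $k/n\to\infty$ and $(\ln k)/n\to0$, then*
$$\alpha(n,k)=(1+o(1))\frac n{e\ln(k/n)}.$$

*All the upper bounds are attained by vectorizations of the form $(G_q)_{q\in Q}$.*

*Proof.* By repeating components, we see that $\alpha(n,k)$ is nonincreasing in $k$. Statement (i) follows from Theorem 3.3 (i), (ii) and the vectorization $\hat A=(G_{\mathbf e_i}(A))_{i\in[n]}$.

(ii) The lower bound is Theorem 3.3 (iii) with $\eta=1/2$, because $\lceil x\rceil\le2x$ for $x\ge\ln2$, and $4e<11$.

For the upper bound, put $b=1+\lfloor\log_4(k/n)\rfloor\le n$. Lemma 3.5 gives $\nu(n,2\lceil n/b\rceil)\le n4^{b-1}\le k$. By Proposition 3.4, $\alpha(n,k)\le4n/b$. Since $\ln(2k/n)\le b\ln8$ and $4\ln8<9$, the bound follows.

(iii) The lower bound is Theorem 3.3 (iv). If $k\ge(4C_0)^{n-1}$, apply Lemma 3.5 (iii) with $\theta=C_0k^{-1/(n-1)}$, and then Proposition 3.4. Otherwise $k^{-2/(n-1)}\ge(4C_0)^{-2}$, while $\alpha(n,k)\le\alpha(n,2^n)$ is bounded by an absolute constant by (ii).

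(iv) Theorem 3.3 (iii), with $\eta$ fixed and arbitrarily small, gives the lower bound. For the upper bound, fix $M,\alpha,\gamma$ as in Lemma 3.6, and put
$$b=\lfloor e\gamma^2\alpha\ln(k/n)\rfloor.$$
Then $b\to\infty$ and $b/n\to0$. Since $\gamma<1$, Lemma 3.6 shows that eventually $\nu(b,\alpha)\le k/n$. By Lemma 3.5 (i) and Proposition 3.4,
$$\alpha(n,k)\le\lceil n/b\rceil\,\alpha=(1+o(1))\frac n{e\gamma^2\ln(k/n)}.$$
Finally, $\gamma\to1$ as $M\to\infty$. □

**Remark 3.8.** The exponent in (iii) is the classical one for the approximation of convex bodies by polytopes, see [5]. Here the error is relative in every objective, and the same $k$ functions work for all sets in $\mathcal K$, whatever units are used for the objectives. Theorem 4.1 shows that finitely many weighted sums cannot do this.

## 4. Quasiconvex counterparts, scalarization and surrogate duality

In this section, we consider the counterparts to which surrogate duality applies. The duality theorems in [21] require quasiconvex objectives. If $\Phi$ is to produce such objectives even for the certain linear problem $f(x,u)=x$ on $\mathbb{R}^n_+$, then each $z\mapsto\Phi_j(z)$ must be quasiconvex. Under this condition, additional objectives give no improvement.

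**Theorem 4.1.** *Let $k$ be any positive integer, and let $\Phi:\mathcal K\to\mathbb{R}^k$ be a vectorization such that each $z\mapsto\Phi_j(z)$ is quasiconvex on $\mathbb{R}^n_+$. Then the distortion of $\Phi$ is at least $n$.*

*Proof.* Assume that some $\alpha<n$ is admissible. Choose $\beta\in(1,n/\alpha)$, and put $L=(n-1)\beta/(\beta-1)>1$. For $y\in\{L,\dots,L^N\}^n$, let $B(y)=\operatorname{conv}\{\beta y_i\mathbf e_i\mid i\in[n]\}$. Since $\alpha\beta<n$, the relation $\{y\}\le^u\alpha B(y)$ fails. Hence $\Phi_j(B(y))<\Phi_j(y)$ for some $j$. By Theorem 2.3, for large $N$ one index $j$ works for all $y$ in a product $\prod_i\{a_i,b_i\}$ with $La_i\le b_i$.

Choose $i$ for which $\Phi_j(b_i\mathbf e_i)$ is largest, and put
$$y=b_i\mathbf e_i+\sum_{l\ne i}a_l\mathbf e_l=\frac1\beta(\beta b_i\mathbf e_i)+\sum_{l\ne i}\frac1L(La_l\mathbf e_l).$$
The right-hand side is a convex combination. For $l\ne i$,
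$$\Phi_j(La_l\mathbf e_l)\le\Phi_j(b_l\mathbf e_l)\le\Phi_j(b_i\mathbf e_i)\le\Phi_j(\beta b_i\mathbf e_i).$$
By quasiconvexity, $\Phi_j(y)\le\Phi_j(\beta b_i\mathbf e_i)\le\Phi_j(B(y))$, contrary to the choice of $j$. □

The situation changes if the criterion may depend on the solution that we want to reach.

**Definition 4.2.** A function $\Psi:\mathcal K\to\mathbb{R}$ *captures $B\in\mathcal K$ within $\alpha$* if $\Psi(A)\le\Psi(B)$ implies $A\le^u\alpha B$ for every $A\in\mathcal K$.

If $x_0\in F$ and $\Psi$ captures $f[x_0]$ within $\alpha$, then every minimizer $x$ of $\Psi(f[\cdot])$ on $F$ satisfies $f[x]\le^u\alpha f[x_0]$.

For $a,c\in\mathbb{R}^n_{++}$, define
$$\ell_0(z)=\frac1n\sum_{i=1}^n\frac{z_i}{c_i},\qquad\ell_i(z)=\frac{z_i}{a_i}\quad(i\in[n]),\qquad\Psi_{a,c}(A)=\max_{0\le i\le n}\ \max_{z\in A}\ell_i(z).$$
This adds one weighted sum to the scalarization in [21].

Approximations of order $\sqrt n$ are known in other settings. They are obtained from ellipsoids in [12], and by a greedy construction for two-stage robust problems in [2]. The counting argument in Theorem 4.4 (ii) follows the idea of the lower bounds for sketching in [1], with the set systems of [16]. In the next theorem, we choose $c$ as Nash's bargaining point [19], which gives a short proof with constant one.

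**Theorem 4.3.** *Let $B\in\mathcal K$ meet $\mathbb{R}^n_{++}$, let $a=\hat B$, and let $c$ maximize $\prod_iz_i$ on $B$. Then $\Psi_{a,c}(B)=1$, and*
$$A\le^u\sqrt n\,\Psi_{a,c}(A)\,B\quad\text{for all }A\in\mathcal K.$$
*In particular, $\Psi_{a,c}$ captures $B$ within $\sqrt n$.*

*Proof.* The point $c$ is positive and maximizes $\sum_i\ln z_i$ on the convex set $B$. Hence $\sum_i(z_i-c_i)/c_i\le0$, that is, $\ell_0(z)\le1$, for all $z\in B$. Thus $\Psi_{a,c}(B)=1$.

Let $t=\Psi_{a,c}(A)$, $z\in A$ and $w\in\mathbb{R}^n_+$. Since $B\subset\mathbb{R}^n_+$, we have $w_iz_i\le tw_ia_i\le t\sigma_B(w)$. By the Cauchy–Schwarz inequality,
$$\langle w,z\rangle^2\le\langle w,c\rangle\sum_i\frac{w_iz_i^2}{c_i}\le\sigma_B(w)\Big(\max_iw_iz_i\Big)\sum_i\frac{z_i}{c_i}. \tag{4.1}$$
The right-hand side is at most $nt^2\sigma_B(w)^2$. Now apply (2.1). □

Next, we show that parameters of polynomial bit length cannot improve the order $\sqrt n$, even for normalized sets. Let
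$$\mathcal K_0=\{B\in\mathcal K\mid\{\mathbf e_1,\dots,\mathbf e_n\}\subset B\subset[0,1]^n\}.$$

**Theorem 4.4.** (i) *There is a family of at most $(1+\log_2n)^n$ functions $\Psi_{\mathbf 1,c}$ such that each $B\in\mathcal K_0$ is captured within $\sqrt{2n}$ by one of them.*

(ii) *Let $d$ be a positive integer, and let $n$ be sufficiently large. If each $B\in\mathcal K_0$ is captured within $\alpha$ by one of $2^{n^d}$ given functions, then $\alpha\ge\sqrt n/(4d)$.*

*Proof.* (i) Let $B\in\mathcal K_0$, and let $c$ be as in Theorem 4.3. Since $\ell_0(\mathbf e_i)\le1$, we have $1/n\le c_i\le1$. Round each $c_i$ up to the nearest integer power $c_i'$ of $2$. There are at most $1+\log_2n$ possible values of $c'_i$, and $\Psi_{\mathbf 1,c'}(B)=1$. If $\Psi_{\mathbf 1,c'}(A)\le1$, then each $z\in A$ satisfies $z\le\mathbf 1$ and $\sum_iz_i/c_i\le2n$. By (4.1) and (2.1), $A\le^u\sqrt{2n}\,B$.

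(ii) By Bertrand's postulate, there is a prime $P$ with $\sqrt n/2\le P\le\sqrt n$. For large $n$, we have $P>2d$. Regard $\mathbb F_P^2$ as a subset of $[n]$. The graphs of the polynomials of degree at most $2d$ are $P^{2d+1}$ sets of size $P$, and any two have at most $2d$ common points.

Form $\lfloor P^{2d+1}/2\rfloor$ disjoint pairs of these graphs. For each family $\mathcal A$ consisting of one graph from each pair, put
$$B_{\mathcal A}=\operatorname{conv}\big(\{\mathbf e_1,\dots,\mathbf e_n\}\cup\{\mathbf 1_S\mid S\in\mathcal A\}\big)\in\mathcal K_0.$$
For large $n$, there are more than $2^{n^d}$ such families. So one function $\Psi$ captures both $B_{\mathcal A}$ and $B_{\mathcal A'}$ for some $\mathcal A\ne\mathcal A'$. We may assume that $\Psi(B_{\mathcal A})\le\Psi(B_{\mathcal A'})$. Then $B_{\mathcal A}\le^u\alpha B_{\mathcal A'}$. Take $S\in\mathcal A\setminus\mathcal A'$. By (2.1) with $w=\mathbf 1_S$, we obtain $P\le2d\alpha$. □

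We turn to duality. Assume that $f$ is positive on $F\times\mathcal U$. For $x_0\in F$, put
$$\tau(x_0)=\inf\{t>0\mid f(x,\mathcal U)\le^ut\,f(x_0,\mathcal U)\text{ for some }x\in F\}\le1.$$
Then $x_0$ is a u-type weak minimal solution if and only if $\tau(x_0)=1$. Indeed, if the relation holds with $t<1$, then $f(x,\mathcal U)<^uf(x_0,\mathcal U)$ by positivity. Conversely, the strict relation and compactness give $f(x,\mathcal U)+\varepsilon\mathbf 1\le^uf(x_0,\mathcal U)$ for some $\varepsilon>0$. Since $f(x_0,\mathcal U)$ is bounded, some $t<1$ then works.

The following theorem estimates $\tau(x_0)$ by a dual problem with one surrogate constraint and $n+1$ scenarios for the objective.

**Theorem 4.5.** *Assume that the cone (2.2) is closed and convex. Let each $f_i$ be convex in $x$, concave in $u$, and positive on $F\times\mathcal U$. For $x_0\in F$, choose $a$ and $c$ as in Theorem 4.3 with $B=f[x_0]$, and put $\mu=\inf_{x\in F}\Psi_{a,c}(f[x])$. Then*
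$$\mu=\max_{\substack{v\in\mathcal V,\ \lambda\in K^+\\u_0,\dots,u_n\in\mathcal U}}\ \inf_{x\in X_0}\Big\{\max_{0\le i\le n}\ell_i(f(x,u_i))\ \Big|\ \lambda\circ g(x,v)\le0\Big\},$$
*and $\mu\le\tau(x_0)\le\sqrt n\,\mu$.*

*Proof.* Each surrogate feasible set contains $F$, so each inner infimum is at most $\mu$. The functions $h_i(x)=\max_{u\in\mathcal U}\ell_i(f(x,u))$ are continuous and convex on $X$. By Theorem 2.1, there exist $v$ and $\lambda$ such that $\max_ih_i$ has infimum $\mu$ on the convex set $D=\{x\in X_0\mid\lambda\circ g(x,v)\le0\}$.

We choose $u_0,\dots,u_n$ in turn. Suppose that $h_0,\dots,h_{i-1}$ have been replaced by $\ell_0(f(\cdot,u_0)),\dots,\ell_{i-1}(f(\cdot,u_{i-1}))$ without changing this infimum. Let $H$ be the maximum of these new functions and $h_{i+1},\dots,h_n$. The function $\max\{H(x),\ell_i(f(x,u))\}$ is continuous and convex in $x$. It is quasiconcave in $u$, being a nondecreasing function of a concave function. By Theorem 2.2, some $u_i$ allows us to replace $h_i$ as well. After $n+1$ steps, we obtain the equality.

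If $f(x,\mathcal U)\le^utf(x_0,\mathcal U)$, then $\Psi_{a,c}(f[x])\le t$, because $\Psi_{a,c}$ preserves order and is positively homogeneous. Hence $\mu\le\tau(x_0)$. By Theorem 4.3, $\tau(x_0)\le\sqrt n\,\Psi_{a,c}(f[x])$ for each $x\in F$. This gives the other inequality. □

## 5. Discussion

In this section, we examine the roles of scaling and convexity, and compare our results with [21].

The Ramsey arguments use outcomes of very different magnitudes. We use such outcomes for the exact value $\alpha(n,n)=n$, for the bounds involving $\ln(k/n)$, and for Theorem 4.1. However, a lower bound of order $n/\ln k$ already holds for polytopes whose vertices have coordinates $0$ and $1$.

**Theorem 5.1.** *Let $s=\lfloor n/3\rfloor$ and $r=\lfloor\log_2k\rfloor$, and assume that $1\le r<s$. For every vectorization $\Phi:\mathcal K\to\mathbb{R}^k$, there exist polytopes $A$ and $B$ with vertices in $\{0,1\}^n$ such that $\Phi(A)\le\Phi(B)$, while $A\le^u\alpha B$ fails for all $0<\alpha<s/r$.*

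*Proof.* For $|S|=s$, put $B_S=\operatorname{conv}\{\mathbf 1_T\mid |T\cap S|\le r\}$. By (2.1), $\{\mathbf 1_S\}\le^u\alpha B_S$ implies $s\le\alpha r$. So it suffices to find $S$ with $\Phi(\mathbf 1_S)\le\Phi(B_S)$.

Suppose that each $S$ has an index $j$ with $\Phi_j(B_S)<\Phi_j(\mathbf 1_S)$. If $S$ and $T$ have the same index and $|S\cap T|\le r$, then $\Phi_j(\mathbf 1_T)<\Phi_j(\mathbf 1_S)<\Phi_j(\mathbf 1_T)$. Hence any two sets with the same index have at least $r+1$ common elements. Theorem 2.4 and $s\le n/3$ give
$$\binom ns\le k\binom n{s-r-1}\le k\,2^{-r-1}\binom ns<\binom ns,$$
which is impossible. □

Convexity of the outcome sets cannot be omitted. In particular, concavity in $u$ cannot be weakened to componentwise quasiconcavity.

**Example 5.2.** Let $n=2$, $L>1$, and $z^l=(L^l,L^{-l})$ for $l\in[k+1]$. Take any nonempty set of these points, and join consecutive points by moving first down and then to the right. This curve has the same lower set as the chosen points. Both coordinates are monotone along it, so it is the image of $[0,1]$ under a continuous map with quasiconcave components.

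Let $\Phi$ be any order preserving map from such images to $\mathbb{R}^k$. The marking argument for Theorem 3.3 (iv) gives $l$ with $\Phi(z^l)\le\Phi(B)$, where $B$ is the curve through the other points. However, $\{z^l\}\le^u\alpha B$ requires $\alpha\ge L$. Since $L$ is arbitrary, no finite factor is admissible.

In [21, Theorem 4.4], $f(x,\cdot)$ is assumed to be properly quasiconcave. This means that every point $w$ of a segment $[u,u']$ satisfies $f(x,w)\ge f(x,u)$ or $f(x,w)\ge f(x,u')$. These two conditions define nonempty closed sets which cover the segment, so some $w$ satisfies both. Hence $f(x,\mathcal U)$ is directed upward, and by compactness it has a greatest element. In that class, one scenario is worst for all objectives, and the vector of worst values loses nothing. The loss studied here arises when the objectives have different worst scenarios.

Both parts of $\Psi_{a,c}$ are needed in Theorem 4.3.

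**Example 5.3.** By [21, Theorem 4.2], the scalarizations used there depend on a set only through its vector of worst values. They give the same value to $A=\{\mathbf 1\}$ and $B=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_n\}$. So none of them captures $B$ within a factor below $n$.

For a weighted sum $w\in\mathbb{R}^n_+$, choose $i$ with the least $w_i$. Then $\langle w,n\mathbf e_i\rangle\le\langle w,\mathbf 1\rangle$. So no worst-case weighted sum captures $\{\mathbf 1\}$ within a factor below $n$.

Theorem 4.1 does not exclude better counterparts for special classes of problems. Suppose that each $f_i$ is positive, logarithmically convex in $x$, and concave in $u$. Then
$$G_q(f[x])=\max_{u\in\mathcal U}\prod_if_i(x,u)^{q_i}$$
is continuous and convex in $x$. Hence the counterparts in Theorem 3.7 are convex vector optimization problems, and the duality theorem [21, Theorem 3.7] applies to them. For this class, if the cone (2.2) is closed and convex, we obtain surrogate duality together with a distortion arbitrarily close to one.

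Finally, our lower bounds for vectorizations concern the componentwise order on $\mathbb{R}^k$, and objectives that depend only on the outcome set. They do not cover nonpolyhedral ordering cones in the target space, or the schemes with auxiliary variables in [8, 9].

## 6. Conclusion

We have compared all order preserving counterparts with values in the componentwise ordered space $\mathbb{R}^k$, for compact convex outcome sets in $\mathbb{R}^n_+$. In Section 3, we determined their least distortion up to absolute constants for every $k$, exactly for $k\le n$, and asymptotically when $k$ is superlinear and subexponential in $n$. The vector of worst values is optimal among counterparts with $n$ objectives. By Section 4, it is also optimal among counterparts with any finite number of quasiconvex criteria. One additional weighted sum, adapted to the target solution, lowers the factor from $n$ to $\sqrt n$. For positive convex-concave objectives, this scalarization keeps surrogate duality under the closed convex cone condition.
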